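# A Short Proof of the Flow-Number Bound for No-Bottleneck Unsplittable Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Chakrabarti, Chekuri, Gupta and Kumar on the *unsplittable flow problem* (UFP), and remove a logarithmic factor from it. As in their work, the graph is connected and undirected, no demand exceeds the smallest capacity, and the algorithm is randomized. Capacities and profits are otherwise arbitrary. Let $F_G$ be the flow number of the underlying uncapacitated graph. We prove:

- UFP has an $O(F_G)$ approximation, where their bound is $O(F_G\log n)$. For an $n$-vertex graph of maximum degree $\Delta$ and expansion $\alpha$, the ratio is $O(\Delta\alpha^{-1}\log n)$.
- If every demand is at most $1/B$ times the smallest capacity, for an integer $B\ge1$, the ratio is $O(F_G^{1/B})$, with a constant independent of $B$.

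Both statements follow from one rerouting step and one application of the Chernoff bound.

## 1 Introduction

An instance of the *unsplittable flow problem* (UFP) consists of a connected undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges and capacities $c_e$, together with $k$ requests. Request $i$ has distinct terminals $s_i,t_i$, a demand $\rho_i>0$ and a profit $w_i\ge0$. A solution accepts some of the requests and assigns an $s_i$–$t_i$ path to each, so that the total demand crossing any edge $e$ is at most $c_e$. We want to maximize the accepted profit. The case of equal capacities is called UCUFP.

Throughout, we make the *no-bottleneck assumption*: the largest demand $\rho_{\max}$ is at most the smallest capacity $c_{\min}$.

Under this assumption, Chakrabarti, Chekuri, Gupta and Kumar [5] bounded the approximation ratio in terms of the *flow number* $F_G$, a parameter that ignores the capacities (see Section 2.2). Their main result [5, Corollary 3.6] gives the ratio $O(F_G\log n)$ for UFP and $O(F_G)$ for UCUFP. When $\rho_{\max}\le c_{\min}/B$ for an integer $B$, these become $O((F_G\log n)^{1/B})$ and $O(F_G^{1/B})$.

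### 1.1 Our Results

The following theorem contains all four bounds.

**Theorem 1.1** *Let $B\ge1$ be an integer. For UFP on connected undirected graphs with $\rho_{\max}\le c_{\min}/B$, there is a randomized polynomial-time algorithm that returns a feasible solution of expected profit*
$$\Omega\big(W^*/F_G^{1/B}\big),$$
*where $W^*$ is the optimum of the natural LP relaxation. The implied constant is absolute. In particular, on graphs of maximum degree $\Delta$ and expansion $\alpha$, the approximation ratio is $O((\Delta\alpha^{-1}\log n)^{1/B})$.*

The proof of the bound in terms of $F_G$ assumes only linear programming and flow decomposition. To restate the bound in terms of expansion we quote inequality (2.1) of Kolman and Scheideler, exactly as [5] does. The separate results of [5] on strong expanders, lines and rings are not treated here.

### 1.2 Techniques

We keep the plan of [5]: make the fractional flow paths short, then round at random and discard what does not fit. Two changes remove most of the work.

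First, we give edge $e$ the length $1/c_e$. The analysis in [5] divides the edges at capacity $\log n$, counts the small ones on each path, and treats the large ones by a separate estimate. Reciprocal capacity suits both halves of the proof without any threshold:

- If a path is cut at a point chosen uniformly from a stretch of length $F_G$, the cut falls on $e$ with probability at most $1/(F_Gc_e)$. This cancels the load of $e$, which is at most $c_e$.
- In the rounding, the probability that $e$ has no room for a request is a small multiple of $1/c_e$. So the union bound along a path is a small multiple of its length.

Only the average length of each request's flow matters, and that can be controlled in an LP of polynomial size.

Second, we apply the Chernoff bound to the sizes $\min\{1,2\rho_j\}$, where demands are scaled so that $\rho_{\max}=1$. This gives the exponent $1/B$ for all demands at once, including the case $B=1$. It replaces the three-part tail lemma in the appendix of [5], the three rounding analyses built on that lemma, and the partition of the instance by demand size.

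### 1.3 Relationship to Previous Work

**Short flow paths:** Kleinberg and Rubinfeld [8] introduced rerouting along short paths in expanders. Kolman and Scheideler [9], building on Leighton and Rao [10], defined the flow number. They shortened a path by joining its beginning to its end through the flow that defines this number. The variant in [5] counts only edges of small capacity.

Our Theorem 3.1 is the Kolman–Scheideler construction with lengths $1/c_e$. We carry it out directly, using a random intermediate vertex in the manner of Valiant and Brebner [12], so no auxiliary balanced flow instance is needed. Weighting edges by reciprocal capacity is itself familiar, for example from the UFP algorithms of Azar and Regev [2].

**Rounding with alteration:** Apart from its sampling rate, our rounding procedure is the one in [5], which follows Srinivasan [11] and Calinescu et al. [4]. Later papers analyze such procedures for general packing programs of width $B$.

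- Bansal, Korula, Nagarajan and Srinivasan [3] obtain the ratio $O(d^{1/\lfloor B\rfloor})$ when every column has at most $d$ nonzero entries. Chekuri, Vondrák and Zenklusen [7, Lemma 4.18] give a short argument with exponent $1/(B-1)$ for $B\ge2$. In UFP, $d$ counts all the edges of a path, and with non-uniform capacities it cannot be kept close to $F_G$. For example, if an expander has a Hamiltonian path of enormous capacity, almost all the flow may have to follow that path.
- Chekuri, Quanrud and Torres [6] give bounds in terms of the $\ell_1$-norms of the normalized columns. This is the closest precedent for our rounding analysis, since the capacity constraints contribute exactly demand times length to the norm of a path's column. Their bounds require width greater than $1$, and have exponent $1/(B-1)$ for $B\ge2$.

Enlarging sizes so that integrality improves the exponent is an idea found in [5] and [3]. Our truncated doubling is a compact form of it. We are not aware of an earlier proof of the $O(F_G^{1/B})$ ratio for non-uniform capacities.

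## 2 Preliminaries

Divide all demands and capacities by $\rho_{\max}$, and sort the requests. From now on,
$$1=\rho_1\ge\rho_2\ge\dots\ge\rho_k>0\qquad\text{and}\qquad c_e\ge B\ge1\quad\text{for all }e\in E.$$

### 2.1 The LP Relaxation

Let $\mathcal P_i$ be the set of simple $s_i$–$t_i$ paths. Paths of different requests are regarded as distinct. A *fractional solution* assigns a value $f_\pi\ge0$ to each path, subject to
$$x_i:=\sum_{\pi\in\mathcal P_i}f_\pi\le1\quad(1\le i\le k),\qquad\quad \sum_i\sum_{\pi\in\mathcal P_i:\,e\in\pi}\rho_if_\pi\le c_e\quad(e\in E).$$
The last sum is the *load* of $e$. The *profit* is $\sum_iw_ix_i$, and its maximum $W^*$ is at least the optimum of the UFP instance.

**Definition 2.1 (Short solution)** *The* length *of a path $\pi$ is $\ell(\pi)=\sum_{e\in\pi}1/c_e$. A fractional solution is* $L$-short *if $\sum_{\pi\in\mathcal P_i}\ell(\pi)f_\pi\le Lx_i$ for every $i$.*

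A most profitable $L$-short solution can be found in polynomial time. Take the usual arc formulation, with an $s_i$–$t_i$ flow of value $x_i\in[0,1]$ for each request. Let $g_i(e)$ be the total of this flow on the two orientations of $e$, and impose
$$\sum_i\rho_ig_i(e)\le c_e\quad(e\in E),\qquad\quad\sum_eg_i(e)/c_e\le Lx_i\quad(1\le i\le k).$$
Solve this LP, decompose each flow into polynomially many paths and cycles [1], and drop the cycles.

### 2.2 Expansion and Flow Number

**Definition 2.2 (Flow number)** *Consider flows that simultaneously send $\deg(u)\deg(v)/(2m)$ units between every unordered pair of distinct vertices $u,v$. The* flow number *$F=F_G$ is the least number for which some such flow puts at most $F$ units on each edge and uses only paths with at most $F$ edges.*

Clearly $F\ge1$. Using ordered pairs can only increase $F$, so Theorem 1.1 holds under that convention too.

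The *expansion* $\alpha$ is the minimum of $|\partial U|/|U|$ over $0<|U|\le n/2$, where $\partial U$ is the set of edges leaving $U$. Kolman and Scheideler [9, Theorem 2.4] proved that every graph of expansion $\alpha$ and maximum degree $\Delta$ satisfies
$$F_G=O(\Delta\alpha^{-1}\log n).\tag{2.1}$$

Fix a flow attaining $F$. A *random hub* is a vertex $h$ drawn with probability $\deg(h)/(2m)$. For a vertex $z$, let $Q_{zh}$ be one of the flow paths between $z$ and $h$, drawn in proportion to the flow it carries. If $z=h$, it is the trivial path. Then $Q_{zh}$ has at most $F$ edges, and for every edge $e$,
$$\sum_{z\in V}\deg(z)\Pr[e\in Q_{zh}]\le2F,\tag{2.2}$$
where the probability is over both the hub and the path. Indeed, the left side is the flow on $e$, with each pair counted once from each end.

We use the Chernoff bound in the following form.

**Theorem 2.3 (Chernoff)** *Let $X$ be a sum of independent random variables $X_j\in[0,1]$. If $\mathrm E[X]\le\mu$ and $0<\mu\le q$, then $\Pr[X\ge q]\le(\mathrm e\mu/q)^q$.*

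**Proof:** Put $\lambda=q/\mu\ge1$. By convexity, $\mathrm E[\lambda^X]\le\prod_j(1+(\lambda-1)\mathrm E[X_j])\le\mathrm e^{(\lambda-1)\mu}\le\mathrm e^q$. Markov's inequality gives $\Pr[X\ge q]\le\mathrm e^q/\lambda^q$. ∎

## 3 The Approximation Bound for UFP

We first show that restricting the LP to $4F$-short solutions loses only a constant factor. This step is purely existential, since Section 2.1 finds the best short solution directly. We then round that solution.

### 3.1 Rerouting Through a Random Hub

**Theorem 3.1** *If there is a fractional solution of profit $W$, then there is one of profit $W/3$ that uses only paths of length at most $4F$.*

**Proof:** For each path $\pi\in\mathcal P_i$ we define a random replacement $\pi'\in\mathcal P_i$. Draw $\tau$ uniformly from $[0,F]$. Take the longest initial segment of $\pi$ of length at most $\tau$, and the longest final segment of length at most $\tau$. Either may be a single vertex. If the two segments meet, put $\pi'=\pi$.

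Otherwise, let $u$ be the last vertex of the initial segment and $v$ the first vertex of the final segment. We say that $\pi$ is *cut* at $u$ and at $v$. Draw a random hub $h$, independently of $\tau$. Replace the part of $\pi$ between $u$ and $v$ by $Q_{uh}$ followed by the reverse of $Q_{vh}$, and erase cycles to obtain $\pi'$. Every edge has length at most $1$, so in both cases $\ell(\pi')\le2\tau+2F\le4F$.

The values of $\tau$ for which the initial segment stops just short of a given edge $e\in\pi$ lie in an interval of length $1/c_e$. The same holds for the final segment. If $\pi$ is cut at $z$, then either the initial segment stops just short of the edge after $z$, or the final segment stops just short of the edge before $z$. Hence
$$\Pr[\pi\text{ is cut at }z]\le\sum_{e\in\pi:\,z\in e}\frac1{Fc_e}.$$
By the capacity constraints, the expected demand cut at $z$ is
$$D(z):=\sum_i\sum_{\pi\in\mathcal P_i}\rho_if_\pi\Pr[\pi\text{ is cut at }z]\le\sum_{e\in E:\,z\in e}\frac{c_e}{Fc_e}=\frac{\deg(z)}F.\tag{3.1}$$

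Now spread each value $f_\pi$ over $\mathcal P_i$ according to the distribution of $\pi'$. This preserves every $x_i$. The retained parts of the old paths put load at most $c_e$ on an edge $e$. By (3.1) and (2.2), the paths to the hubs add at most
$$\sum_zD(z)\Pr[e\in Q_{zh}]\le2.$$
The new load is therefore at most $c_e+2\le3c_e$. Dividing all values by $3$ gives the required solution. ∎

### 3.2 Rounding a Short Solution

**Theorem 3.2** *Let $L\ge1$. From an $L$-short fractional solution of profit $W$, we can compute in polynomial time a random feasible integral solution of expected profit $\Omega(W/L^{1/B})$. The implied constant is absolute.*

We first deduce the main theorem.

**Proof of Theorem 1.1:** For each $L=1,\dots,n$, compute a most profitable $L$-short solution and round it by Theorem 3.2. Return the best result.

Consider $L=\min\{n,\lceil4F\rceil\}\le5F$. Every simple path has length less than $n$, so Theorem 3.1 supplies an $L$-short solution of profit $W^*/3$. This value of $L$ alone yields expected profit $\Omega(W^*/F^{1/B})$. The statement about expansion follows from (2.1). ∎

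**Proof of Theorem 3.2:** Set
$$\theta=\frac1{8\mathrm e\,(2L)^{1/B}}.$$
Any smaller positive value also works below, so an implementation may round $\theta$ down to a power of two.

**Selection phase:** Each request $i$ independently selects at most one path, choosing $\pi\in\mathcal P_i$ with probability $\theta f_\pi$.

**Alteration phase:** For $i=1,\dots,k$ in turn, route request $i$ on its selected path, if it has one and every edge of that path still has room for $\rho_i$.

The output is always feasible. To bound its profit, fix a request $i$ and an edge $e$. Let $J$ be the set of requests $j<i$ whose selected path contains $e$. Say that $e$ *blocks* $i$ if
$$\rho_i+\sum_{j\in J}\rho_j>c_e.$$
This event is independent of the selection made by $i$. A selected path is rejected only if one of its edges blocks its request. Put
$$q=\lfloor c_e\rfloor\ge B,\qquad X=\sum_{j\in J}\min\{1,2\rho_j\}.$$

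We claim that $X\ge q$ whenever $e$ blocks $i$. Each term of $X$ is at least the corresponding $\rho_j$.

- If some $j\in J$ has $\rho_j\le\frac12$, its term exceeds $\rho_j$ by $\rho_j\ge\rho_i$. Hence $X>c_e\ge q$.
- Otherwise $X=|J|$ is an integer greater than $c_e-\rho_i\ge q-1$, so again $X\ge q$.

The variable $X$ is a sum of independent $[0,1]$-valued variables, one for each $j<i$. The capacity constraint gives $\mathrm E[X]\le2\theta c_e\le4\theta q$. By Theorem 2.3,
$$\Pr[e\text{ blocks }i]\le(4\mathrm e\theta)^q\le2^{-q}(2L)^{-q/B}\le\frac{2^{-q}}{2L}\le\frac1{2Lc_e},\tag{3.2}$$
where we used $q\ge B$ and $2^q\ge q+1>c_e$.

Thus, given that $i$ selects $\pi$, the union bound shows that it is rejected with probability at most $\ell(\pi)/(2L)$. Since the solution is $L$-short,
$$\Pr[i\text{ is routed}]\ge\sum_{\pi\in\mathcal P_i}\theta f_\pi\Big(1-\frac{\ell(\pi)}{2L}\Big)\ge\frac{\theta x_i}2.$$
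The expected profit is at least $\theta W/2=\Omega(W/L^{1/B})$. ∎

## 4 Concluding Remarks

The two intermediate theorems of [5] were not used above, but the same arguments give them. For $0<\varepsilon\le1$, draw $\tau$ from $[0,2F/\varepsilon]$ in the proof of Theorem 3.1. The added load drops to $\varepsilon$, so we keep profit $W/(1+\varepsilon)$. Each path has length at most $6F/\varepsilon$, and hence at most $6cF/\varepsilon$ edges of capacity at most $c$. This is [5, Theorem 3.2] with the constant $6$ in place of $4$.

Next, suppose that every flow path has at most $d\ge1$ edges of capacity at most $\log_2n$. Then $\sum_{e\in\pi}2^{-\lfloor c_e\rfloor}\le d+2$ on each flow path. Rounding with $L=d+2$, and omitting the last inequality of (3.2), gives expected profit $\Omega(W/d^{1/B})$. This implies all three parts of [5, Theorem 3.5].

Finally, Kolman and Scheideler [9] use a capacitated flow number $F_{G,c}$, which is incomparable with $F_G$. As described in [5], it is the flow number of the multigraph having $r_e=\lceil c_e/c_{\min}\rceil$ copies of each edge $e$. Our algorithm, unchanged, also has ratio $O(F_{G,c}^{1/B})$.

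To see this, repeat the proof of Theorem 3.1 with the hubs, paths and flow number of that multigraph, and choose the two segments using the edge lengths $r_e/c_e\ge1/c_e$. Inequality (3.1) then holds with multigraph degrees, and the added load on $e$ is at most $2r_e\le4c_e$. Each new path satisfies $\ell(\pi')\le4F_{G,c}$. So there is a solution of profit $W^*/5$ using only such paths, and the rest of the proof applies as written.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] Y. Azar and O. Regev. Combinatorial algorithms for the unsplittable flow problem. *Algorithmica*, 44(1):49–66, 2006.

[3] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. On $k$-column sparse packing programs. In *Proc. of IPCO*, 2010. arXiv:0908.2256.

[4] G. Calinescu, A. Chakrabarti, H. Karloff, and Y. Rabani. Improved approximation algorithms for resource allocation. In *Proc. of the 9th IPCO*, LNCS 2337, 2002.

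[5] A. Chakrabarti, C. Chekuri, A. Gupta, and A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica*, 47(1):53–78, 2007. Statement numbers refer to the manuscript of 29 September 2005.

[6] C. Chekuri, K. Quanrud, and M. R. Torres. $\ell_1$-sparsity approximation bounds for packing integer programs. arXiv:1902.08698, 2019.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. arXiv:1105.4593, version of August 2014.

[8] J. Kleinberg and R. Rubinfeld. Short paths in expander graphs. In *Proc. of FOCS*, pages 86–95, 1996.

[9] P. Kolman and C. Scheideler. Improved bounds for the unsplittable flow problem. *Journal of Algorithms*, 61(1):20–44, 2006. Statement numbers are as cited in [5].

[10] F. T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

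[11] A. Srinivasan. New approaches to covering and packing problems. In *Proc. of SODA*, pages 567–576, 2001.

[12] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *Proc. of STOC*, pages 263–277, 1981.
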